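# Highest Paths Between $L_1$ Light Sources Can Need a Constant Fraction of the Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a set of $n$ points in $R^d$, with $d\ge2$ fixed, and let $f(z)=\sum_{p\in A}h(|z-p|_1)$, where $h$ is convex, decreasing, and unbounded at $0$. Holley, Malitz, and Malitz showed that any two points of $A$ are joined by a highest path (one maximizing the minimum of $f$) that runs along the $O(n^d)$ edges of the grid induced by $A$. Their clustering algorithm rests on this fact. We prove that the bound is tight in two cases: (1) for $h(y)=1/y$, two points can be placed so that every highest grid path between them has $\Omega(n^d)$ edges; (2) for every $h$ that is not everywhere differentiable, every highest path between two points, on or off the grid, can be forced to turn $\Omega(n^d)$ times. The first result uses an $L_1$ analogue of Newton's shell theorem. For two specific choices of $h$ we also give an algorithm and a reduction from the orthogonal vectors problem.

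## 1. Introduction

### 1.1. Level-Surface Clustering

In level-surface clustering, each data point is a light source, and two points share a cluster at threshold $t$ if they can be joined by a path on which the total luminosity stays at least $t$. Holley, Malitz, and Malitz [5] proved that for $L_1$ light sources such a path can always be found in the rectilinear grid through the data. This reduces the clustering to a spanning tree computation on a graph with $O(n^d)$ edges.

One might expect most of this graph to be superfluous. The luminosity is determined by only $dn$ numbers, and it is convex in every cell of the grid. The bad example in [5], two opposite corners of a binary cube, makes the algorithm explore the whole cube, but those two points have a highest path with just $d$ edges. The example therefore leaves room for a smaller graph or a better search.

We show that in the worst case a single highest path needs a constant fraction of the grid, in every fixed dimension $d\ge2$. This holds for the attenuation function $1/y$ used in the examples of [5] (Theorem 5.2). It also holds for every attenuation function with a *kink*, that is, a point of nondifferentiability (Theorem 4.1). With a kink, no highest path can be divided into $o(n^d)$ coordinatewise monotone pieces, so no other system of line segments can improve on the grid. For $1/y$ we obtain $\Omega(n^{d-1})$ monotone pieces. These bounds are unconditional. We do not treat differentiable attenuation functions other than $1/y$.

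To our knowledge, no superlinear lower bound on highest paths was known in fixed dimension. Related hardness results concern modes of kernel density estimates [6] and level sets of polynomial densities [7] when the dimension is part of the input. Long forced paths are familiar in other settings, such as the mountain climbing problem [3] and the solution spaces of Boolean formulas [4]. Our mazes resemble the free-space diagrams of Buchin, Ophelders, and Speckmann [1], and the maze in Section 6 adapts their reduction for the weak Fréchet distance. The main work here lies in producing such mazes from a linear number of identical light sources.

Section 2 fixes notation and outlines the construction. Section 3 introduces mazes and relates them to highest paths. Section 4 treats functions with a kink, and Section 5 treats $1/y$. Section 6 draws consequences for running time, and Section 7 lists open problems.

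## 2. Construction Description

Fix $d\ge2$ and write $|\cdot|$ for the $L_1$ norm. An *attenuation function* is a continuous decreasing convex function $h$ on $(0,\infty)$ that tends to infinity at $0$. The *luminosity* of a finite set $A$ is $f(z)=\sum_{p\in A}h(|z-p|)$. The *altitude* of a path is the minimum of $f$ along it. A *highest* path has the greatest altitude among all paths with the same endpoints, and this altitude is the *merge level* of the endpoints.

The vertices of the grid $G(A)$ are the points each of whose coordinates occurs as the corresponding coordinate of a point of $A$. Edges join consecutive vertices on axis-parallel lines. By [5, Theorem 3.4], any two points of $A$ have a highest path made of grid edges. If $|A|\le n$, such a path needs fewer than $n^d$ edges. A path is *monotone* if every coordinate is monotone along it.

Write $z=(z',z_d)$ and put
$$B'=[-1,1]^{d-1},\qquad B=B'\times[-1,1],\qquad T=B'\times[-2,2].$$
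The *bottom* and *top* of $B$ are the facets $z_d=-1$ and $z_d=1$. Its other facets are its *sides*. The letter $\sigma$ always ranges over $\{-1,1\}^d$.

All our sources lie outside $T$. We first find a continuous distribution of light whose luminosity is constant on $B$, exactly or to first order. Small changes of density then carve a maze into this plateau. For a maze of size $m$ and total mass about $N$, the walls have height about $N/m^2$, up to a common scale factor. Replacing the distribution by $O(N)$ unit sources causes an error of only $O(1/N)$ on the same scale, so $N=O(m)$ suffices. Finally, most of the light is placed above and below $B$, which makes $B$ the only pass between two bright regions.

## 3. Mazes, Landscapes, and Highest Paths

A *$k$-dimensional maze* has $k$ axes. Axis $i$ has *cells* at the positions $1,\dots,m_i$ and *gates* at the half-integers between them. Every position has a color from a finite palette. Certain $k$-tuples of colors are designated as *keys*, and a position on axis $i$ *holds* the key $\tau$ if its color is $\tau_i$.

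The *rooms* are the $k$-tuples of cells. The edge between two adjacent rooms is *open* if the colors of the coordinates of its midpoint form a key, called the key of the edge. The maze is *solvable* if open edges lead from the *start* $(1,\dots,1)$ to the *goal* $(m_1,\dots,m_k)$. Its *size* is $m=\max m_i$. Implied constants may depend on $d$, $h$, the palette, and the keys, but never on $m$.

The *snake* is the maze given by the reflected Gray code. All $m_i$ equal an odd number $m\ge5$. The gate $x+\frac12$ on axis $i$ is open when all earlier axes are at their last cell, if $x$ is odd, and when they are all at their first cell, if $x$ is even. Five colors suffice: first cell, last cell, other cell, odd gate, and even gate. By induction on $k$, the open edges form a Hamiltonian path from start to goal. Along each line parallel to axis 1, the edges alternate between two keys.

Let $F$ be continuous on $T$. A *crossing* is a path in $B$ from bottom to top on which $F>-1$. We call $F$ a *landscape* for a maze if the following hold.

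**(L1)** $F\le-1$ on the sides of $B$.

**(L2)** If the maze is solvable, then $F\ge0$ along some path in $T$ from $z_d=-2$ to $z_d=2$.

**(L3)** Every crossing determines a walk along open edges from start to goal, whose steps occur at increasing times. At a step along an edge $e$ parallel to axis 1, the coordinate $z_d$ lies in an interval $I(e)$. This interval depends only on the line and the key of $e$, and different keys on one line have disjoint intervals.

**Lemma 3.1.** *In a landscape for the $k$-dimensional snake, every crossing has $m^{k-1}\lfloor(m-1)/3\rfloor$ disjoint subpaths, on each of which $z_d$ goes from one interval $I(e)$ to a disjoint one and back. Hence any division of the crossing into monotone paths has $\Omega(m^k)$ pieces.*

*Proof.* The walk uses every edge of the Hamiltonian path, and the first uses occur in order. Group the edges on each line parallel to axis 1 into consecutive triples. The keys in a triple are $\tau,\tau',\tau$ with $\tau\ne\tau'$, so each triple supplies one subpath. ∎

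Call a point $p$ *axial* if $p'\in B'$ and $|p_d|>2$, and *lateral* if $p'\notin B'$ and $|p_d|\le1$. For $z'\notin B'$, let $\bar z'$ be the nearest point of $B'$, and put
$$\rho=|z'-\bar z'|,\qquad z^\flat=(\bar z',0),\qquad z^\sharp=(z',\rho/2).$$

**Lemma 3.2.** *Let $\Delta=|z^\flat-p|$. If $p$ is axial, then $|z^\sharp-p|\ge\Delta+\rho/2$. If $p$ is lateral and $\Delta\ge6$, then $|z^\sharp-p|\ge\max(\Delta-3\rho/2,\ \Delta/8)$.*

*Proof.* For axial $p$, the first $d-1$ coordinates contribute $\rho$ more to the distance, and the last contributes at most $\rho/2$ less. For lateral $p$, the distance is at least $\Delta-3\rho/2$ and at least $\rho/2-1$. Adding three times the second bound to the first gives $4|z^\sharp-p|\ge\Delta-3$. ∎

Suppose $A$ consists of axial and lateral points, with axial points both above and below $B$. Let $p^+$ and $p^-$ be axial points with least $|p_d|$ above and below $B$, respectively. We say that $A$ *realizes* a maze if there are a landscape $F$, constants $a$ and $b>0$, and a function $E\ge0$ on $T$ such that:

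**(R1)** $|f-a-b(F+E)|\le b/10$ on $T$, where $E=0$ on $B$ and $E\ge2\max|F|+1$ when $|z_d|=2$.

**(R2)** $f(z^\sharp)\le f(z^\flat)$ for every $z'\notin B'$.

**Theorem 3.1.** *Let $A$ realize a maze. If the maze is solvable, the merge level of $p^-$ and $p^+$ is at least $a-b/10$. In all cases, every path from $p^-$ to $p^+$ of altitude greater than $a-9b/10$ contains a crossing.*

*Proof.* By (R1), the values of $f$ on the ends $z_d=\pm2$ of $T$ exceed $a$ and exceed all its values on $B$. On the vertical line through $p^+$, the function $f$ is convex for $1\le z_d<p^+_d$, because every distance is affine there. It therefore increases from $z_d=2$ to $p^+$. The same argument applies below $B$. So the path in (L2) extends to a path from $p^-$ to $p^+$ of altitude at least $a-b/10$.

Now take a path of altitude greater than $a-9b/10$. By (L1), (R1), and (R2), it avoids the sides of $B$ and all the points $z^\sharp$. Put $\rho=0$ on $B'$, and let $\Omega^\pm$ be the closed set of points outside the interior of $B$ with $\pm(z_d-\rho/2)\ge0$. Then $p^\pm\in\Omega^\pm$, and the path avoids $\Omega^-\cap\Omega^+$. Between its last visit to $\Omega^-$ and its next visit to $\Omega^+$, it runs through the interior of $B$ from bottom to top. There $F>-1$ by (R1). ∎

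To *discretize* a measure of integer mass on an interval, cut it from left to right into parts of mass 1, splitting atoms if necessary, and replace each part by a unit mass at its centroid.

**Lemma 3.3.** *Let $\varphi$ be Lipschitz, with $\varphi'$ of bounded variation. Discretization changes the integral of $\varphi$ by at most the sum, over all parts, of the length of the part times the variation of $\varphi'$ in its interior. If the measure has density at least $\kappa$, this is at most $\mathrm{Var}(\varphi')/\kappa$.*

*Proof.* Replacing a part by its centroid does not change the integral of an affine function. Subtract from $\varphi$ a one-sided tangent at the centroid and bound the remainder. ∎

Our constructions may put several sources at one point. They satisfy (R1) with room to spare, and our proofs of (R2) are unaffected by small perturbations. We can therefore make the sources distinct by slightly changing a large coordinate of each.

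## 4. Attenuation Functions with a Kink

**Lemma 4.1.** *Every $d$-dimensional maze of size $m$ has a landscape*
$$F(z)=\sum_{i=1}^d g_i(z_i)+G(z_1+\dots+z_d),\qquad |F|=O(1).$$
*The functions $g_i$ and $G$ are $C^1$ and piecewise polynomial, with second derivatives $O(m^2)$. Their first derivatives vanish outside $[0,1]$ and $[0,d]$, respectively.*

*Proof.* Add gates at $\frac12$ and $m_d+\frac12$ on axis $d$, holding only the new keys *in* and *out*, respectively. On every other axis, let the first cell hold *in* and the last cell hold *out*.

Assign distinct powers $\theta(\cdot)$ of $d+1$ to all keys and all sets of keys. Fix an integer $P>d\max\theta+1$. We work in the coordinates $w=\Lambda z$, where $\Lambda=2P(m+1)$. For each cell $x$ and each key $\tau$ it holds, mark a *spot* at $2Px+\theta(\tau)$ on its axis. For each gate $x$ whose set of keys is $S$, mark a *wall* at $2Px+\theta(S)$. The marks on an axis are distinct integers, in the order of their positions.

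Let $\beta(w)=(1-d^2w^2)_+^2$. Let $g_i$ be the sum of a translate of $\beta$ at each spot and a translate of $-d\beta$ at each wall. For $i<d$, also let $g_i$ descend to $-d-1$ at the *end marks* $P$ and $(2m_i+1)P$, along half of a translate of $-(d+1)\beta$, and keep that value beyond them. Let $G$ be the sum of the translates of $\beta$ at the integers $j\in(0,d\Lambda)$ satisfying
$$j\equiv\theta(S)+(d-1)\theta(\tau)\pmod P\quad\text{for some set } S \text{ and some }\tau\in S.$$

Each of the $d+1$ summands of $F$ is at most 1. Thus $F\le-1$ at and beyond the end marks, which gives (L1).

Suppose $F>-1$ and $w_i$ is at a wall with set $S$. Then the other $d$ summands are all positive. So each $w_l$ with $l\ne i$ is within less than $1/d$ of a spot for some key $\tau_l$, and $\sum w_l$ is within less than $1/d$ of one of the integers $j$. The sum of the $d$ marks differs from $j$ by less than 1, and therefore equals $j$. Reducing modulo $P$ gives
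$$\theta(S)+\sum_{l\ne i}\theta(\tau_l)=\theta(S')+(d-1)\theta(\tau)\quad\text{for some }\tau\in S'.$$
Comparing digits in base $d+1$ gives $S=S'$ and $\tau_l=\tau$ for all $l$.

Identify rooms with the boxes between consecutive walls or end marks. We have shown that a crossing meets only one wall at a time, and only where the corresponding edge is open. It must enter through *in* at the start and leave through *out* at the goal. This proves (L3), with $I(e)$ the open interval of radius $1/d$, in the coordinate $w_d$, about the relevant spot.

Inside a room, $F\ge0$ at distance at least $1/d$ from its boundary. To traverse an open edge, move the other coordinates to the spots for its key, and then pass through the wall. During this passage $F\ge(d-1)-d\beta+\beta\ge0$, where $\beta$ is evaluated at the displacement from the wall. The same applies at *in* and *out*, which proves (L2). ∎

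**Lemma 4.2.** *Suppose $h$ has a kink. Every $d$-dimensional maze of size $m$ is realized by $O(m)$ points for the attenuation function $y\mapsto h(\delta y)$, for some $\delta>0$.*

*Proof.* There are $y_0,y_1>0$, $\gamma,\lambda>0$, and $\mu$ such that
$$h(y_0+x)=h(y_0)-\mu x+\gamma|x|+o(|x|),\qquad h'(y_1)=-\lambda.$$
Put $Y_0=y_0/\delta$ and $Y_1=y_1/\delta$. We will choose $\varepsilon=c/m^2$ with $c$ small, then an integer $N=Cm$ with $C$ large, and finally $\delta$. Take $F$ from Lemma 4.1. We use three kinds of sources. Below, $z\in T$, and "const" means independent of $z$.

*Diagonal sources.* The axial point $(\sigma_1,\dots,\sigma_{d-1},\sigma_d(Y_0+u-d+1))$ is at distance $Y_0+u-\sigma\cdot z$ from $z$. For bounded $u$, its luminosity is
$$\text{const}+\delta\bigl(\mu\,\sigma\cdot z+\gamma|\sigma\cdot z-u|\bigr)+o(\delta).$$
Let $\kappa=2\lambda N/(2^d\gamma)$, and choose $U\in[d+1,d+2]$ with $2U\kappa$ an integer. For each $\sigma$, give $u\in[-U,U]$ the density $\kappa$, except that for $\sigma=(1,\dots,1)$ use $\kappa(1+2^d\varepsilon G''(u))$. All $\sigma$ receive the same mass, so the linear terms cancel. We have $\int_{-U}^U|s-u|\,du=s^2+U^2$ for $|s|\le U$, and $\sum_\sigma(\sigma\cdot z)^2=2^d\sum z_i^2$. Also $\int|s-u|G''(u)\,du=2G(s)+\text{const}$. The first-order contribution is therefore
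$$2\lambda N\delta\Bigl(\sum_i z_i^2+2\varepsilon G(z_1+\dots+z_d)\Bigr).$$

*Coordinate pairs.* For each $i$ and $u\in[-1,1]$, take two points with $i$th coordinate $u$. Their other coordinates are $\pm(1,\dots,1,Y_1)$ if $i<d$, and $\pm\frac{Y_1}{d-1}(1,\dots,1)$ if $i=d$. The points are axial in the first case and lateral in the second. The pair has luminosity $\text{const}-2\lambda\delta|z_i-u|+o(\delta)$. With density $N(1-\varepsilon g_i''(u))$, the first-order contribution is, up to a constant,
$$-2\lambda N\delta\bigl(z_i^2-(|z_i|-1)_+^2-2\varepsilon g_i(z_i)\bigr).$$

*Ballast.* Take $C'N$ pairs of axial points $\pm(1,\dots,1,Y_1)$, where $C'$ depends only on $h$ and $d$. Each pair has luminosity $\text{const}+o(\delta)$.

For small $c$, every density is at least half its unperturbed value. Discretize them all. This gives $O(N)$ points, and by Lemma 3.3,
$$f=\text{const}+2\lambda N\delta\bigl(2\varepsilon F+(|z_d|-1)_+^2\bigr)+O(\delta/N)+N\,o(\delta).$$
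Set $b=4\lambda N\delta\varepsilon$ and $E=(|z_d|-1)_+^2/(2\varepsilon)$. For small $c$, the function $E$ is as required in (R1). For large $C$ and then small $\delta$, each error term is at most $b/50$. This proves (R1).

For (R2), apply Lemma 3.2 to the move from $z^\flat$ to $z^\sharp$. No axial source gains luminosity. Lateral and ballast sources have $\delta\Delta=y_1+O(\delta)$. Each of the $4N$ lateral sources gains $O(\min(\delta\rho,1))$, because $h$ is Lipschitz on $[y_1/16,\infty)$. Each ballast source loses $\Omega(\min(\delta\rho,1))$, because the slopes of $h$ near $y_1$ are at most $-\lambda/2$. A sufficiently large $C'$ gives (R2). ∎

**Theorem 4.1.** *Fix $d\ge2$ and an attenuation function with a kink. For all large $n$, there is a set of at most $n$ points in $R^d$, two of which have the following property. Every division of a highest path between them into monotone paths has $\Omega(n^d)$ pieces. In particular, every polygonal highest path between them has $\Omega(n^d)$ segments.*

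*Proof.* Realize the $d$-dimensional snake with $m=\Theta(n)$ by Lemma 4.2. By Theorem 3.1, every highest path from $p^-$ to $p^+$ contains a crossing, and Lemma 3.1 applies. Scaling the set by $\delta$ restores the attenuation function $h$. ∎

## 5. Extension to $h(y)=1/y$

Without a kink, the curvature of $h$ cannot be scaled away, and we must cancel it exactly. Throughout this section $h(y)=1/y$, and $R_0$ is a large integer depending only on $d$.

### 5.1. A Shell Theorem

For $c\ge R_0$, the *diagonal source* $(\sigma,c)$ is the axial point $(\sigma_1,\dots,\sigma_{d-1},\sigma_d(c-d+1))$. Its distance from $z\in T$ is $c-\sigma\cdot z$.

For $R\ge R_0$ and $u\in[-1,1]$, the *layer source* $(i,\sigma,R,u)$ is the point $p$ with $p_i=\sigma_iu$ and the following other coordinates.

- If $i<d$, then $p_l=\sigma_l$ for $l\ne i,d$, and $p_d=\sigma_d(R-u-d+2)$. This point is axial.
- If $i=d$, then $p_l=\sigma_l(R-u)/(d-1)$ for $l<d$. This point is lateral.

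In both cases $\sigma\cdot p=R$, and the distance from $z\in T$ is $R-\sigma\cdot z+2(\sigma_iz_i-u)_+$. Put
$$K_c(z)=\sum_\sigma h(c-\sigma\cdot z),\qquad V_R(z)=\sum_{i,\sigma}\int_{-1}^1h\bigl(R-\sigma\cdot z+2(\sigma_iz_i-u)_+\bigr)\,du.$$

Newton showed that a uniform spherical shell has constant potential in its interior. The following identity plays that role for the cube.

**Theorem 5.1.** *On $B$,*
$$V_R+(R-d)K_R-\frac d2\int_R^{R+2}K_c\,dc=2^d.$$
*Consequently, let $\omega$ be a finite measure on $[R_0,\infty)$ with finite mean, and put*
$$\nu(dc)=(c-d)\,\omega(dc)-\tfrac d2\,\omega([c-2,c])\,dc.$$
*Then $\Phi=\int V_R\,\omega(dR)+\int K_c\,\nu(dc)$ is constant on $B$.*

*Proof.* Let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. For $z\in B$, the $(i,\sigma)$ term of $V_R$ equals
$$\frac{1-\sigma_iz_i}{R-\sigma\cdot z}+\frac12\log(R+2-\sigma^i\cdot z)-\frac12\log(R-\sigma\cdot z).$$
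For each $i$, the logarithms sum over $\sigma$ to $\frac12\int_R^{R+2}K_c\,dc$. For each $\sigma$, the fractions sum over $i$ to
$$\frac{d-\sigma\cdot z}{R-\sigma\cdot z}=1-\frac{R-d}{R-\sigma\cdot z}.$$
This proves the identity. Integrating it against $\omega$ proves the second statement. ∎

### 5.2. The Landscape

**Lemma 5.1.** *Let $k=d-1$, and fix a palette and keys. There are finitely many continuous functions $Q_r$ such that, for every sufficiently small constant $\eta>0$, every $k$-dimensional maze of size $m$ has a landscape*
$$F(z)=-k^2+\sum_{i<d}\sum_r g_{ir}(z_i)\,Q_r(s),\qquad s=z_1+\dots+z_d.$$
*Each $g_{ir}$ is $C^1$, piecewise polynomial, and supported in $[0,\eta]$, with $|g_{ir}|\le k$ and $g_{ir}''=O(m^2/\eta^2)$. The intervals of (L3) for different keys are a positive constant distance apart.*

*Proof.* All the $Q_r$ take values in $[0,1]$, and one of them is the constant 1. For each key $\tau$, let $Q_\tau$ have maximum 1 and be supported in a closed interval $Z_\tau\subset[-\frac14,\frac14]$, with these intervals disjoint. Let $Q_0$ equal 1 on $[-\frac14,\frac14]$ and vanish outside $(-\frac12,\frac12)$. Let $Q_\pm(s)$ equal $1-Q_0(s)$ when $\pm s>0$, and vanish otherwise. Take $2d\eta$ smaller than 1 and smaller than the gaps between the $Z_\tau$.

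Put $w_i=(m+1)z_i/\eta$ and $\beta(w)=(1-16w^2)_+^2$. Let $\chi_i$ be a $C^1$ piecewise polynomial cutoff with values in $[0,1]$ and bounded second derivative. It equals 1 on $[\frac12,m_i+\frac12]$ and vanishes outside $(0,m_i+1)$. Define $F=\sum_{i<d}F_i$, where
$$\begin{aligned}F_i={}&k\bigl[\chi_i(w_i)Q_0(s)+\beta(w_i-1)Q_-(s)+\beta(w_i-m_i)Q_+(s)-1\bigr]\\&+\sum_\tau Q_\tau(s)\sum_{x\text{ holds }\tau}\beta(w_i-x)-k\sum_{x\text{ a gate}}\beta(w_i-x).\end{aligned}$$
Here $x$ ranges over the positions on axis $i$.

The bracket is nonpositive, so $F_i\le1$. Also $F_i=-k$ unless $0<z_i<\eta$. This gives (L1), and shows that $0<s-z_d<d\eta$ along any crossing.

At the bottom of $B$, a crossing has $s<-\frac12$. Then all $F_i\le0$, and $F>-1$ forces $|w_i-1|<\frac14$ for every $i$. Similarly, at the top it forces $|w_i-m_i|<\frac14$.

Suppose $F>-1$ and $w_i$ is at a gate $x$. The $k$ numbers $F_i+k$ and $F_l$ $(l\ne i)$ are at most 1 and have sum greater than $k-1$. So all are positive. Hence $s\in Z_\tau$ for a key $\tau$ held by $x$, and every other $w_l$ is within less than $\frac14$ of a cell holding $\tau$. The edge is therefore open with key $\tau$. This proves (L3), with $I(e)=Z_\tau+[-d\eta,0]$.

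For (L2), begin with all $w_i=1$ and raise $z_d$ from $-2$ until $s=0$. Throughout, $F\ge0$. At the center of any room, $F\ge0$ for all $|s|\le\frac14$. To traverse an open edge on axis $i$ with key $\tau$, first move $s$ to a maximum of $Q_\tau$, and hold it there by adjusting $z_d$. During the traversal $F_l=1$ for $l\ne i$, and $F_i\ge1-k$. At the goal, raise $z_d$ to 2. ∎

### 5.3. Placing the Sources

**Lemma 5.2.** *For $h(y)=1/y$, every $(d-1)$-dimensional maze of size $m$ is realized by $O(m)$ points, with $b=\Theta(1/m)$ and $|p^+-p^-|=O(1)$. The last coordinates of the points include an arithmetic progression from $-1$ to $1$ with step $O(1/m)$.*

*Proof.* We will choose $\eta$ small, then $\varepsilon=c_0/m^2$ with $c_0$ small, and then $N=8^J\in[Cm,8Cm)$ with $C$ large.

*Approximating the $Q_r$.* The functions $s\mapsto2h'(R-s)$, for rational $R\in(2R_0,3R_0)$, span a dense subspace of $C[-d-1,d+1]$. Indeed, if a signed measure annihilates them, its integral against $(R-s)^{-2}$ vanishes for all large $R$ by analyticity, so all its moments vanish. We can therefore fix a finite set $\mathcal R$ of such values and rational numbers $\alpha_{rR}$ with the following property. Replacing every $Q_r(s)$ by $\sum_{R\in\mathcal R}2\alpha_{rR}h'(R-s)$ changes the landscape of Lemma 5.1 by at most $1/50$. These choices do not depend on $\eta$ or $m$.

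*A positive shell.* For $j\ge0$, put $R_j=4^jR_0$ and $N_j=8^{-j}N$. Let $\omega_j$ be the distribution of $R_j(3+2\cos2\pi y)$ for uniform $y\in[0,1]$. It is supported on $[R_j,5R_j]$, has density at least $1/(2\pi R_j)$ there, and gives mass $O(R_j^{-1/2})$ to any interval of length 2. Let
$$\omega=\sum_{j\ge0}N_j\omega_j+N_*\sum_{R\in\mathcal R}\delta_R,\qquad N_*=\Bigl\lfloor\frac{N}{100d\,|\mathcal R|}\Bigr\rfloor,$$
where $\delta_R$ is the unit mass at $R$. Define $\nu$ and $\Phi$ as in Theorem 5.1.

On $[R_j,4R_j)$, the positive term of $\nu$ has density at least $N_j/(4\pi)$. The negative term has density $O(N_jR_0^{-1/2})$ from $\omega_{j-1}$ and $\omega_j$, plus at most $N/200$ from the atoms when $j=0$. For large $R_0$, it follows that $\nu$ is positive, with density at least $N_j/20$ on this interval. Its mass there is $O(N_jR_j)$.

Thus $\Phi$ is the luminosity of a positive measure. It is $C^1$ in $z_d$ on $T$, by dominated convergence, and constant on $B$. For $1\le|z_d|\le2$, every source contributes a convex function of $z_d$, and the sources belonging to $\omega_0$ contribute $\Omega(N)$ to the second derivative. Hence
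$$\Phi(z)-\Phi(0)=\Omega\bigl(N(|z_d|-1)_+^2\bigr)\quad\text{on }T.\tag{1}$$

*Carving the maze.* For $R\in\mathcal R$, $i<d$, and $\sigma=(1,\dots,1)$, change the density in $u$ of the layer sources from $N_*$ to
$$N_*\Bigl(1+\varepsilon\sum_r\alpha_{rR}\,g_{ir}''(u)\Bigr).$$
The mass is unchanged, and for small $c_0$ the density is at least $N_*/2$. For $g=g_{ir}$, two integrations by parts give
$$\int g''(u)\,h\bigl(R-s+2(z_i-u)_+\bigr)\,du=2g(z_i)h'(R-s)+4\int_{u<z_i}g(u)\,h''\bigl(R-s+2(z_i-u)\bigr)\,du.$$
The last term is $O(\eta)$. Put $b=N_*\varepsilon$. For small $\eta$, the new luminosity is within $b/25$ of $\Phi+b(F+k^2)$ on $T$.

*Passing to points.* We now replace the measure by unit sources. Each of the next four steps changes the luminosity on $T$ by a constant plus $O(1/N)$.

(a) Discretize in $u$ each family of layer sources with $R\in\mathcal R$. Lemma 3.3 bounds the error.

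(b) Discard the layer sources belonging to $\omega_j$ with $j>J$. Their luminosity varies over $T$ by $O(\sum_{j>J}N_jR_j^{-2})=O(1/N)$.

(c) Discretize $\nu$ on $[R_0,4R_J)$, discarding the final fractional part and everything beyond it. At each resulting value $c$, place all $2^d$ diagonal sources.

To bound the error, use $\varphi(c)=K_c(z)-K_c(0)$. Pairing $\sigma$ with $-\sigma$ shows that $\varphi=O(c^{-3})$, and clearly $\varphi''=O(c^{-3})$. A part beginning in $[R_j,4R_j)$ has length $O(1/N_j)$. By Lemma 3.3, the error is $O(\sum_jN_j^{-1}R_j^{-2})=O(1/N)$. The discarded mass contributes $O(R_J^{-3}+\sum_{j>J}N_jR_j^{-2})=O(1/N)$.

(d) For each $j\le J$ and each $(i,\sigma)$, there remains the measure $du\times N_j\omega_j$, of mass $M=2N_j$. We use a lattice rule, a standard device in numerical integration [8]. Let $\|x\|$ denote the distance to the nearest integer, and parametrize the measure by the unit torus:
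$$u=4\|x\|-1,\qquad R=R_j(3+2\cos2\pi y).$$
Let $q$ be the integer nearest to $\sqrt2M$, and place sources at $(x,y)=(t/M,qt/M)$ for $0\le t<M$.

Fix $z\in T$ and put $\varphi(x,y)=h(R-\sigma\cdot z+2(\sigma_iz_i-u)_+)-h(R)$. For $l\le6$, the function $\partial_y^l\varphi$ is $O(R_j^{-2})$ and is Lipschitz and periodic in $x$. Its $x$-derivative has variation $O(R_j^{-2})$. Hence its Fourier coefficients give
$$|\hat\varphi(\ell_1,\ell_2)|=O\bigl(R_j^{-2}(1+|\ell_1|)^{-2}(1+|\ell_2|)^{-6}\bigr).$$
Up to a constant independent of $z$, the error is $M\sum\hat\varphi(\ell_1,\ell_2)$. The sum is over nonzero pairs with $\ell_1+q\ell_2\equiv0\pmod M$.

The terms with $\ell_2=0$ sum to $O(R_j^{-2}M^{-2})$. If $0<|\ell_2|\le\sqrt M/2$, then the elementary bound $\|\sqrt2\ell_2\|\ge1/(3|\ell_2|)$ gives
$$\|q\ell_2/M\|\ge\frac1{3|\ell_2|}-\frac{|\ell_2|}{2M}\ge\frac1{5|\ell_2|}.$$
The admissible $\ell_1$ are then spaced $M$ apart and satisfy $|\ell_1|\ge M/(5|\ell_2|)$. They contribute $O(R_j^{-2}M^{-2}\ell_2^{-4})$. All larger $|\ell_2|$ together contribute $O(R_j^{-2}M^{-5/2})$. The error is thus $O(R_j^{-2}/N_j)=O(2^{-j}/N)$, which sums over $j$ to $O(1/N)$.

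*Verifying the conditions.* The number of sources is $O(\sum_jN_jR_j)=O(N)$. Put $E=(\Phi-\Phi(0))/b$. By (1), this function is as required in (R1) when $c_0$ is small. For large $C$, the errors in (a)–(d) total at most $b/50$. This proves (R1).

By Lemma 3.2, in the move from $z^\flat$ to $z^\sharp$ a lateral source gains at most $12\min(\rho,\Delta)/\Delta^2$. An axial source loses at least $\min(\rho,\Delta)/(3\Delta^2)$. For each $j\le J$, there are $O(N_j)$ lateral sources belonging to $\omega_j$, counting those from $\mathcal R$ with $j=0$. There are at least $N_jR_j/10$ diagonal sources with $c\in[R_j,4R_j)$. All these sources have $R_j/2\le\Delta\le6R_j$, and the implied constant depends only on $d$. For large $R_0$, the losses exceed the gains for every $j$. This proves (R2).

Finally, there are axial sources within $O(R_0)$ of the origin on both sides of $B$. The lateral sources from (d) with $j=0$ have every multiple of $2/N$ in $[-1,1]$ as a last coordinate. ∎

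**Theorem 5.2.** *Fix $d\ge2$ and let $h(y)=1/y$. For all large $n$, there is a set $A$ of at most $n$ points in $R^d$, containing points $p^-$ and $p^+$, such that every highest path between them:*

1. *has length $\Omega(n^{d-1})\,|p^+-p^-|$;*
2. *cannot be divided into fewer than $\Omega(n^{d-1})$ monotone pieces;*
3. *uses $\Omega(n^d)$ distinct edges, if it is a path in $G(A)$.*

*Proof.* Realize the $(d-1)$-dimensional snake with $m=\Theta(n)$. By Theorem 3.1 and Lemmas 3.1 and 5.1, a highest path has $\Omega(m^{d-1})$ disjoint subpaths on which $z_d$ travels a constant distance within $[-1,1]$ and turns back. This proves 1 and 2.

For 3, remove cycles to obtain a simple highest grid path. Each of its $\Omega(m^{d-1})$ subpaths passes $\Omega(m)$ terms of the progression in Lemma 5.2. Each therefore contains $\Omega(m)$ grid edges, and all these edges are distinct. ∎

## 6. Algorithmic Efficiency

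The algorithm of [5] builds a tree in $G(A)$ containing a highest path between every two data points. By Theorems 4.1 and 5.2, any algorithm that lists the edges of such a tree takes $\Omega(n^d)$ time in the worst case, for the attenuation functions considered there. We now look more closely at $1/y$ and at the kinked function
$$h_*(y)=\max(1/y,\ 1/y^2).$$

**Lemma 6.1.** *For these two functions, the sets of Lemmas 4.2 and 5.2 can be computed in time $m\log^{O(1)}m$, with $O(\log m)$-bit dyadic coordinates and $b\ge m^{-O(1)}$.*

*Proof.* For $h_*$, take $y_0=1$ and $y_1=2$. The terms $o(\delta)$ are $O(\delta^2)$, so $\delta$ can be a power of two of order $N^{-2}$.

Every measure to be discretized has $O(m)$ pieces. On each piece, its mass and first moment have closed forms in polynomials, square roots, and arcsines. Prefix sums and bisection locate each centroid to $O(\log m)$ bits in polylogarithmic time. The lattice points are explicit. Rounding, and separating coincident points, at a sufficiently fine scale $m^{-O(1)}$ preserves (R1) and (R2). ∎

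By Theorem 3.1, our lower bounds apply to every path whose altitude is within $b/2$ of the highest. For these two functions they therefore persist when an additive error $n^{-C}$ is allowed, with $C$ a large constant. In that setting they are nearly attained.

**Theorem 6.1.** *Let $h$ be $1/y$ or $h_*$. Suppose all coordinates are multiples of $2^{-L}$ of absolute value at most $2^L$. In time $n^d(L+\log n)^{O(1)}$ one can compute a spanning tree of $G(A)$ whose paths between data points are highest to within $2^{-L}$, together with all merge levels to that accuracy.*

*Proof.* Put $L'=L+\log n$. Consider a point $z$ of the grid at distance at least $2^{-O(L')}$ from $A$. Classify the points $p\in A$ by their orthant $\sigma$ about $z$ and by the dyadic interval containing $|z-p|=\sigma\cdot p-\sigma\cdot z$. There are $O(L')$ classes. Each is an orthogonal range in the $d+1$ numbers $p_1,\dots,p_d,\sigma\cdot p$.

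On each dyadic interval, a Taylor polynomial of degree $O(L')$ approximates $h$ to any prescribed accuracy $2^{-O(L')}$. Range trees [2] storing the power sums of $\sigma\cdot p$ therefore evaluate $f(z)$ to that accuracy in time $L'^{O(1)}$. They are built in time $nL'^{O(1)}$.

The value of $f$ at the midpoint of a grid edge is at most $n2^{2L+2}$. So the minimum on that edge is attained at distance at least $2^{-2L-2}/n$ from $A$. On this part of the edge, $f$ is convex and $2^{O(L')}$-Lipschitz. Ternary search approximates its minimum in $O(L')$ steps, and by convexity each inexact comparison loses at most twice the evaluation error.

Take a maximum spanning tree for these approximate edge weights. It is a tree of highest paths for those weights [5, Theorem 4.1], and perturbing the weights changes every altitude by at most the size of the perturbation. ∎

An algorithm might find merge levels without listing any paths. For that case we give a reduction. The problem $k$-OV asks, given $k$ lists of $M$ vectors in $\{0,1\}^D$, whether one can choose a vector from each list so that no coordinate is 1 in all of them.

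**Theorem 6.2.** *Let $h=h_*$ and $k=d\ge2$, or let $h(y)=1/y$ and $k=d-1\ge2$. In time $MD\log^{O(1)}(MD)$, the problem $k$-OV reduces to approximating one merge level to within $n^{-C}$, for $n=O(MD)$ points in $R^d$ with $O(\log n)$-bit coordinates. Here $C$ depends only on $d$.*

*Proof.* We build a maze of size $O(MD)$. Call axis $k$ the *leader* and the others *followers*. Each follower has a cell *left*, then a block of cells numbered $0,\dots,D$ for each vector in its list, and then a cell *right*. The leader has a block numbered $0,\dots,D+1$ for each of its vectors.

The cells *left* and *right* have their own colors. The color of block cell $c$ records the parity of $c$, whether the cell is first or last in its block, and the $c$th bit of the vector if $1\le c\le D$. A gate's color records the colors of its neighbors. The following rules can then be expressed by a fixed set of keys.

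- With the leader at cell $0$ of a block, all follower gates are open except those next to *right*. With the leader at cell $D+1$, all are open except those next to *left*.
- With the leader at cell $c\in[1,D]$, the open follower gates are those joining cells $c'-1$ and $c'$ of a block, with $c'\equiv c\pmod2$.
- All leader gates are open when the followers are all at *left* or all at *right*.
- The leader gate between cells $0$ and $1$ is also open when all followers are at cells numbered $0$.
- For $1\le c\le D$, the leader gate between $c$ and $c+1$ is also open when all followers are at block cells with the parity of $c$, provided their bits and the leader's $c$th bit are not all 1.

If a suitable choice of vectors exists, move the leader and then the followers to cell $0$ of the chosen blocks. Advance the leader and the followers alternately until the leader reaches $D+1$. Then move the followers to *right* and the leader to its last cell. This solves the maze.

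If no suitable choice exists, consider the rooms of three kinds:

1. All followers are at *left*.
2. The leader is at a cell $0$, and no follower is at *right*.
3. The leader is at a cell $c\in[1,D]$, each follower is at cell $c-1$ or $c$ of a block, and the $k$ vectors have no common 1 before coordinate $c$.

An open edge from a room of kind 1 leads to kind 1 or 2. One from kind 2 leads to kind 1 or 2, or to kind 3 with $c=1$. In kind 3, followers can move only between $c-1$ and $c$. The leader can retreat only when they are all at $c-1$, which leads to kind 2 or 3. It can advance only when they are all at $c$ and coordinate $c$ is not a common 1. This leads to kind 3, since $c=D$ would give a suitable choice. The three kinds include the start but not the goal, so the maze is unsolvable.

Now realize the maze using Lemma 6.1. By Theorem 3.1, the merge level is at least $a-b/10$ in the first case and at most $a-9b/10$ in the second. Evaluating $f$ and $F$ at the origin determines $a$ to within $b/10$, so the two cases can be distinguished. ∎

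The $k$-OV conjecture [9] asserts that no algorithm solves $k$-OV in time $M^{k-\epsilon}D^{O(1)}$ for any $\epsilon>0$. If it holds, the optimal exponent for computing merge levels to this precision is exactly $d$ for $h_*$. For $1/y$ and $d\ge3$, it lies between $d-1$ and $d$. The conjecture has traditionally been derived from the Strong Exponential Time Hypothesis, which has recently been reported false (see [10, Section 1.3]). None of our theorems assumes either statement.

## 7. Open Problems

1. Can a highest grid path need $\Omega(n^d)$ edges for every attenuation function? The cancellation in Theorem 5.1 is special to $1/y$.
2. For $1/y$, the worst-case number of monotone pieces lies between $\Omega(n^{d-1})$ and $O(n^d)$. What is its order?
3. For $1/y$ in the plane, can merge levels be computed to $O(\log n)$ bits in time $O(n^{2-\epsilon})$? By Theorem 5.2, such an algorithm could not list a highest grid path edge by edge.
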